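# Approximation algorithm for the two-stage stochastic set multicover problem with split shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage stochastic set multicover problem with simple recourse when the ground set is linearly ordered and every set is a union of at most $k$ intervals, like a work shift with $k-1$ breaks. For $k\ge2$, we give a deterministic LP-based $(\ln k+\ln\ln k+3.5)$-approximation algorithm. It allows arbitrary costs, demands, interval lengths and upper bounds on the variables. The leading term $\ln k$ is optimal unless P = NP. To our knowledge, the earlier ratios depending only on $k$ were $k$ and $O(\log k)$, even for weighted set cover. If such an order exists but is not given, our bound holds with $5$ in place of $3.5$. For large $k$, we also show that the integrality gap is at least $\ln k-\ln\ln\ln k-4$.

*Keywords:* set multicover problem, stochastic programming, approximation algorithm, shift scheduling, consecutive ones

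## 1. Introduction

In the set multicover problem, we are given a ground set $U=\{1,\dots,n\}$, a family $\mathcal S$ of subsets of $U$ and costs $c:\mathcal S\to\mathbb Q_+$. We buy copies of the sets so that each element is covered as often as it demands. In the two-stage stochastic version with simple recourse (Stochastic SMC), the sets are bought before the demands are known. A scenario $\omega$ from a given finite set $\Omega$ then occurs with probability $p_\omega\in\mathbb Q_+$. Element $e$ has demand $r_{e,\omega}\in\mathbb Z_+$, and each missing unit costs $\pi_e\in\mathbb Q_+$. With $(a)_+=\max(a,0)$, write

$$x(e)=\sum_{S\ni e}x_S,\qquad f_e(t)=\pi_e\sum_{\omega\in\Omega}p_\omega(r_{e,\omega}-t)_+,\qquad Q(x)=\sum_{e\in U}f_e(x(e)).$$

Given upper bounds $d(S)\in\mathbb Z_+\cup\{\infty\}$, the problem is

$$\begin{array}{ll}\text{minimize}& c\cdot x+Q(x)\\ \text{subject to}& x_S\in\mathbb Z_+,\quad x_S\le d(S)\qquad\forall S\in\mathcal S.\end{array}\tag{1}$$

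Takazawa [1] gave an LP-based $H(\Delta)$-approximation algorithm for (1), where $\Delta$ is the largest set size and $H$ denotes the harmonic number. This matches the greedy ratio for the deterministic problem [2, 3]. His application is crowdsourced delivery: elements are time periods, sets are shifts of employed couriers, and shortages are filled from the crowd.

In this application, $\Delta$ is the length of a shift measured in periods. The guarantee therefore deteriorates without limit as the time grid is refined, although the shifts stay the same. A quantity that does not change is the number of uninterrupted stretches of work. We call a maximal run of consecutive elements of $S$ a *block* of $S$, and denote the number of blocks by $k_S$. Our question is whether, when $k_S\le k$ for all $S$, a block can be charged like a single element. In other words, can $\Delta$ be replaced by $k$ in Takazawa's theorem?

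For deterministic demands, the following is known. The case $k=1$ is solvable in polynomial time [4]. Hochbaum and Levin [5] showed that the problem with several blocks is NP-hard and gave a $k$-approximation algorithm. Since $m$ sets divide $U$ into $O(km)$ cells, quasi-uniform sampling [6, 7], extended to multicover by Bansal and Pruhs [8], gives the ratio $O(\log k)$ with an unspecified constant. Chekuri and Inamdar [9] apply this technique to unions of intervals. These bounds carry over to (1), because the reduction in [1] adds only singleton sets. On the negative side, Trevisan's theorem [10] rules out the ratio $\ln k-C\ln\ln k$, for some constant $C$ and large $k$, unless P = NP.

In this paper, we show that the answer is yes up to lower-order terms. For $k\ge 2$ we obtain the ratio $\ln k+\ln\ln k+3.5$, and the additive constant tends to $2$ as $k$ grows (Theorem 1). This is smaller than $k$ for every $k\ge6$, and it determines the approximation threshold as $(1+o(1))\ln k$. As far as we know, the upper bound is new even for weighted set cover.

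At the cost of an additive constant, the order of $U$ need not be supplied (Theorem 2). Hence the result applies to any set system, with $k$ taken in its best order. We also give lower bounds on the integrality gap (Theorem 3). In particular, the literal bound $H(k)$ relative to the LP is false for $k=2$.

Our algorithm samples sets from an LP solution and then repairs the sample optimally with single blocks. Fixing the integer part of the LP solution comes from [1], and covering by single blocks comes from [5]. Scaled sampling followed by alteration is a standard method [11, 12], and a two-phase rounding is used in [13] for the transposed problem of hitting segments. Making a set responsible for sampling failures among its predecessors in a fixed order is an idea from [6, 7].

The new ingredient is the bound on the repair cost. All failures for which a block is responsible, over all of its elements and all demand levels, are contained in the ruin event of one random walk. Thus one round of sampling suffices, and no union bound over the elements of a block is needed.

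## 2. Algorithm

The LP relaxation of (1) is

$$\begin{array}{lll}\text{minimize}& c\cdot x+\sum_{e\in U}\pi_e\sum_{\omega\in\Omega}p_\omega z_{e,\omega}\\ \text{subject to}& x(e)+z_{e,\omega}\ge r_{e,\omega},\quad z_{e,\omega}\ge0&\forall e\in U\ \forall\omega\in\Omega,\\ &0\le x_S\le d(S)&\forall S\in\mathcal S.\end{array}\tag{2}$$

Let $x^*$ be the $x$-part of an optimal solution, so that the optimal value is $c\cdot x^*+Q(x^*)$. Put $x^I=\lfloor x^*\rfloor$ and $x^F=x^*-x^I$.

The algorithm has a rational parameter $\alpha\ge1$. A set $S$ is *heavy* if $x^F_S\ge1/\alpha$ and *light* if $0<x^F_S<1/\alpha$. Let $\mathcal L$ be the family of light sets. Let $x^0$ be obtained from $x^I$ by adding one copy of each heavy set, and let $m_e=\sum_{S\in\mathcal L:\,e\in S}x^F_S$. Then

$$x^0(e)+m_e\ge x^*(e)\quad\forall e\in U,\qquad c\cdot x^0\le c\cdot x^I+\alpha\sum_{S\text{ heavy}}c(S)x^F_S.\tag{3}$$

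We write $S(B)$ for the set to which a block $B$ belongs. Blocks of different sets are regarded as different, even if they coincide as intervals. For $R\subseteq\mathcal L$, let $c(R)$ be its total cost, and let $s_e$ be the number of sets in $R$ that contain $e$. The *repair problem* for $R$ has one variable $y_B$ for each block $B$ of each set in $\mathcal L\setminus R$. With $y(e)=\sum_{B\ni e}y_B$, it is

$$\begin{array}{ll}\text{minimize}&\sum_B c(S(B))\,y_B+\sum_{e\in U}f_e\big(x^0(e)+s_e+y(e)\big)\\ \text{subject to}&0\le y_B\le1\qquad\forall B.\end{array}\tag{4}$$

We denote its optimal value by $g(R)$.

**Algorithm 1**

**Step 1:** Solve (2), and compute $x^0$ and $\mathcal L$.

**Step 2:** Choose a subfamily $R\subseteq\mathcal L$, as specified below.

**Step 3:** Find an integral optimal solution $y$ of (4). Let $R'=\{S(B)\mid y_B=1\}$.

**Step 4:** Output the vector $x^A$ obtained from $x^0$ by adding one copy of each set in $R\cup R'$.

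**Lemma 1.** *For any $R\subseteq\mathcal L$, Step 3 can be carried out in polynomial time. The output is feasible for (1) and satisfies*
$$c\cdot x^A+Q(x^A)\le c\cdot x^0+c(R)+g(R).$$

*Proof.* Write (4) as an LP with variables $z_{e,\omega}\ge0$ and constraints
$$y(e)+z_{e,\omega}\ge r_{e,\omega}-x^0(e)-s_e.$$
If the rows are sorted by $e$, the ones in every column are consecutive, so the matrix is totally unimodular. The right-hand sides and the bounds are integers. Hence an integral optimal solution can be found in polynomial time [14, Chapter 19].

We have $x^A_S\le\lceil x^*_S\rceil\le d(S)$, so $x^A$ is feasible. Clearly $c(R')\le\sum_Bc(S(B))y_B$. The blocks containing an element $e$ belong to distinct sets, so $x^A(e)\ge x^0(e)+s_e+y(e)$. Since $f_e$ is nonincreasing, the inequality follows. □

The choice of $R$ rests on the next lemma, which we prove in Section 3.

**Lemma 2.** *Suppose that $\alpha>1$ and $q\in(0,1)$ satisfy*
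$$\exp\big(-(1-q)(\alpha-1)\big)\le q\le1/\alpha.\tag{5}$$
*Then one can find, in deterministic polynomial time, a subfamily $R\subseteq\mathcal L$ with*
$$c(R)+g(R)\le\alpha\sum_{S\in\mathcal L}(1+qk_S)\,c(S)x^F_S+Q(x^*).$$

This bound is linear in the numbers $k_S$. Thus we only need them to be at most $k$ on average, in the sense that

$$\sum_{S\in\mathcal S}k_S\,c(S)x^F_S\le k\;c\cdot x^F.\tag{6}$$

**Theorem 1.** *Let $k\ge2$ be an integer. Suppose that every set has at most $k$ blocks or, more generally, that (6) holds. Then a feasible solution $x^A$ of (1) with*
$$c\cdot x^A+Q(x^A)\le c\cdot x^I+\rho(k)\,c\cdot x^F+Q(x^*)\tag{7}$$
*can be found in deterministic polynomial time, where*
$$1\le\rho(k)\le\min\{k,\ \ln k+\ln\ln k+3.5\}$$
*and $\rho(k)=\ln k+\ln\ln k+2+o(1)$ as $k\to\infty$. In particular, the cost of $x^A$ is at most $\rho(k)$ times the optimal value of (2).*

*Proof.* For $k\le5$, take $\alpha=1$ and $R=\emptyset$, so that $x^0=x^I$. The vector $y_B=x^F_{S(B)}$ is feasible for (4), and by (6) it shows $g(\emptyset)\le k\,c\cdot x^F+Q(x^*)$. Lemma 1 gives (7) with $\rho(k)=k$. For $k=2,3,4,5$, this is less than $\ln k+\ln\ln k+3.5$.

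Let $k\ge6$. For any pair $(\alpha,q)$ satisfying (5), Lemmas 1 and 2 together with (3) and (6) give (7) with
$$\rho(k)=\alpha(1+qk).\tag{8}$$
Put $L=\ln k>1.79$ and $t=L+\ln L\le1.37L$, and let $q=\exp(-t)=1/(kL)$. Choose a rational $\alpha$ with
$$t+1.6/k\le\alpha-1\le t+1.8/k.$$
The first inequality in (5) says $\alpha-1\ge t/(1-q)$. It holds because
$$\frac t{1-q}=t+\frac t{kL-1}\le t+\frac{1.37}{k-0.56}\le t+\frac{1.6}k.$$
The second holds because $\alpha q\le(1.37L+1.3)/(6L)<1$. Finally,
$$\rho(k)=\alpha+\frac\alpha L\le(t+1.3)+\Big(1.37+\frac{1.3}{1.79}\Big)<t+3.5,$$
and $t+3.5<k$ for $k\ge 6$. As $k\to\infty$, we have $\alpha=t+1+o(1)$ and $\alpha/L=1+o(1)$. □

For example, consider weekly rosters of 40 hours, worked on five days with one break each day, so that $k=10$. The pair $\alpha=4.8$, $q=1/40$ satisfies (5), and (8) gives the ratio $6$ on every time grid. On a five-minute grid, $H(\Delta)=H(480)$ already exceeds $6.7$.

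## 3. Proof of Lemma 2

We first choose $R$ at random and construct a fractional solution of (4) with small expected cost. We remove the randomness at the end.

Put $\beta=\alpha-1$. Include each $S\in\mathcal L$ in $R$ independently with probability $\lambda_S=\alpha x^F_S<1$. In this section, "block" means a block of a light set. The *weight* of a block $B$ is $\lambda_{S(B)}$, and $B$ is *sampled* if $S(B)\in R$. For a collection $P$ of blocks, let $\lambda(P)$ be its total weight and $\sigma(P)$ its number of sampled blocks. The blocks containing $e$ have total weight $\alpha m_e$, and $s_e$ of them are sampled.

Fix a linear order $\prec$ on the blocks in which the left ends are nondecreasing. For a block $B$, the *list of $B$* starts with $B$ itself. It continues with the blocks $B'\prec B$ that contain the left end of $B$, in nonincreasing order of their right ends. The lists do not depend on $R$.

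**Lemma 3.** *The blocks in the list of $B$ belong to distinct sets. For every $e\in B$, the blocks $B'\preceq B$ that contain $e$ form a prefix of the list of $B$.*

*Proof.* Let $\ell$ be the left end of $B$. All blocks in the list contain $\ell$, and the blocks of one set are disjoint. This proves the first claim. A block $B'\prec B$ has its left end at or before $\ell\le e$. Hence it contains $e$ if and only if its right end is at least $e$, and in that case it also contains $\ell$. This proves the second claim. □

We say that $B$ is *marked* if some prefix $P$ of its list satisfies
$$\lambda(P)\ge\beta\,(\sigma(P)+1).\tag{9}$$
The probability of this event is bounded by the classical exponential martingale argument for ruin probabilities.

**Lemma 4.** *Each block is marked with probability at most $q$. Moreover, for every $e\in U$ and every integer $i\ge0$,*
$$\Pr[s_e\le i]\le q^{\alpha m_e/\beta-i}.\tag{10}$$

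*Proof.* If $\xi$ is a Bernoulli variable with mean $\lambda$, then (5) gives
$$\mathbb E[q^\xi]=1-(1-q)\lambda\le\exp(-(1-q)\lambda)\le q^{\lambda/\beta}.\tag{11}$$
Let $P_i$ be the prefix of length $i$ of the list of $B$, and put $M_i=q^{\sigma(P_i)-\lambda(P_i)/\beta}$. By Lemma 3, the blocks in the list are sampled independently. By (11), $(M_i)$ is therefore a nonnegative supermartingale with $M_0=1$. The prefix $P_i$ satisfies (9) exactly when $M_i\ge1/q$. The maximal inequality for nonnegative supermartingales gives $\Pr[\max_iM_i\ge1/q]\le q$.

Applying (11) to the light sets containing $e$ gives $\mathbb E[q^{s_e}]\le q^{\alpha m_e/\beta}$. Now (10) follows from Markov's inequality. □

For each unsampled block $B$, let $\hat y_B=\lambda_{S(B)}$ if $B$ is marked, and $\hat y_B=0$ otherwise. Then $\hat y$ is feasible for (4). We bound the coverage that it provides in terms of
$$Z_e=\max\{s_e,\ \alpha m_e-\beta(s_e+1)\}.$$

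**Lemma 5.** *For every outcome $R$ and every $e\in U$, we have $s_e+\hat y(e)\ge Z_e$.*

*Proof.* Let $C_1\prec\dots\prec C_h$ be the blocks containing $e$. Suppose that some of them are unmarked, and let $C_i$ be the last unmarked one. By Lemma 3, $P=\{C_1,\dots,C_i\}$ is a prefix of the list of $C_i$. It violates (9), so
$$\lambda(P)<\beta(\sigma(P)+1)\le\beta(s_e+1).$$
Thus, in all cases, the unmarked blocks containing $e$ have total weight less than $\beta(s_e+1)$. The sampled blocks containing $e$ have total weight at most $s_e$, since every weight is less than $1$. Therefore
$$\hat y(e)\ge\alpha m_e-\beta(s_e+1)-s_e.$$
Together with $\hat y(e)\ge0$, this proves the lemma. □

The next lemma shows that, for any demand, the random coverage $Z_e$ leaves no more expected shortage than the fractional coverage $m_e$.

**Lemma 6.** *For every $e\in U$ and every integer $r$,*
$$\mathbb E[(r-Z_e)_+]\le(r-m_e)_+.$$

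*Proof.* If $m_e=0$, then $Z_e=0$ and there is nothing to prove. Otherwise, write $m_e=j-u$, where $j\ge1$ is an integer and $0\le u<1$.

We always have $Z_e\ge j-1$. This is clear if $s_e\ge j-1$. If $s_e\le j-2$, then
$$Z_e\ge\alpha(j-1)-\beta(j-1)=j-1.$$
Moreover, $s_e\ge j$ implies $Z_e\ge j$, while $s_e\le j-1$ implies $Z_e\ge\alpha(j-u)-\beta j=j-\alpha u$. It follows that
$$\mathbb E[(j-Z_e)_+]\le\min\{1,\alpha u\}\,\Pr[s_e\le j-1].\tag{12}$$

Since $\alpha>\beta$, we have $\alpha m_e/\beta-(j-1)\ge\alpha(1-u)/\beta$. By (10), the probability in (12) is at most
$$\varphi(u)=q^{\alpha(1-u)/\beta}.$$
The function $\varphi$ is increasing and convex, with $\varphi(1/\alpha)=q\le1/\alpha$ and $\varphi(1)=1$. If $u\le1/\alpha$, then $\alpha u\,\varphi(u)\le\alpha uq\le u$. If $u\ge1/\alpha$, then $\varphi(u)\le u$ by convexity. In both cases, (12) gives $\mathbb E[(j-Z_e)_+]\le u$.

For $r\le j-1$ we have $(r-Z_e)_+=0$. For $r\ge j$ we have
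$$\mathbb E[(r-Z_e)_+]\le r-j+\mathbb E[(j-Z_e)_+]\le r-j+u=r-m_e.\qquad\square$$

We can now complete the proof of Lemma 2. Define
$$\Phi(R)=c(R)+\sum_{B\text{ marked}}c(S(B))\,\lambda_{S(B)}+\sum_{e\in U}f_e\big(x^0(e)+Z_e\big).$$
Evaluating (4) at $\hat y$ and using Lemma 5, we get $c(R)+g(R)\le\Phi(R)$ for every $R$. Apply Lemma 6 with $r=r_{e,\omega}-x^0(e)$ for each scenario, and then use (3). This gives
$$\mathbb E\big[f_e(x^0(e)+Z_e)\big]\le f_e(x^0(e)+m_e)\le f_e(x^*(e)).$$
Together with Lemma 4, we obtain
$$\mathbb E[\Phi(R)]\le\sum_{S\in\mathcal L}(1+qk_S)\,c(S)\lambda_S+Q(x^*),$$
which is the bound claimed in Lemma 2.

It remains to find $R$ with $\Phi(R)\le\mathbb E[\Phi]$. Suppose that membership in $R$ has been fixed for some of the light sets. Scan the list of a block, and record for each value of $\sigma$ the conditional probability of reaching that value without having met (9). This dynamic program gives the exact conditional probability that the block is marked. The same recursion without the test (9), applied to the blocks containing $e$, gives the conditional distribution of $s_e$ and hence of $Z_e$.

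Thus the conditional expectation of $\Phi$ can be computed exactly in polynomial time. We fix the light sets one at a time, always taking a choice that does not increase it. The resulting family $R$ satisfies Lemma 2. □

## 4. Finding the order

So far the order of $U$ has been part of the input. Since Theorem 1 needs only the average condition (6), we can instead choose the order after solving the LP. We use the known relation between block minimization and the metric traveling salesman problem [15], with weights taken from the LP solution.

**Theorem 2.** *There is a deterministic polynomial-time algorithm for (1) with the following property. If $k\ge2$ and $U$ has some linear order in which every set has at most $k$ blocks, then the output costs at most $\ln k+\ln\ln k+5$ times the optimal value of (2). The algorithm is given neither the order nor $k$.*

*Proof.* Solve (2), which does not depend on the order, and put $w_S=c(S)x^F_S$. Add a point $0$ that lies in no set. For $e,e'\in U\cup\{0\}$, let $\delta(e,e')$ be the sum of $w_S$ over the sets containing exactly one of $e$ and $e'$. Then $\delta$ satisfies the triangle inequality.

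For any order $e_1,\dots,e_n$ of $U$, the tour $0,e_1,\dots,e_n,0$ enters and leaves each block once. Its length is therefore $2\sum_Sw_Sk_S$, where blocks are counted in that order. By assumption, some tour has length at most $2k\sum_Sw_S$. Doubling a minimum spanning tree and shortcutting gives a tour of at most twice this length, and hence an order with
$$\sum_Sw_Sk_S\le2k\sum_Sw_S.$$
Let $k'\ge2$ be the least integer for which this order satisfies (6). Then $k'\le2k$. Theorem 1, applied with $k'$ and the same $x^*$, gives a ratio of at most
$$\ln 2k+\ln\ln 2k+3.5\le\ln k+\ln\ln k+2\ln2+3.5<\ln k+\ln\ln k+5.\qquad\square$$

Theorem 2 also applies to set systems with no time axis. Fix constants $C$ and $D>1$, and suppose that any $m\ge 1$ sets of $\mathcal S$ divide $U$ into at most $Cm^D$ classes according to membership. The spanning path theorem of Chazelle and Welzl ([16], see [17, Section 5.4]) states that $U$ then has an order in which each set separates $O(n^{1-1/D})$ pairs of consecutive elements. In that order, each set has $O(n^{1-1/D})$ blocks.

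**Corollary 1.** *For such set systems, Stochastic SMC has a deterministic approximation algorithm with ratio $(1-1/D)\ln n+\ln\ln n+O(1)$, where the last term depends on $C$ and $D$.*

For instance, if any two sets share at most one element, then $m$ sets give at most $\binom m2+m+1$ classes. The ratio is then $(\frac12+o(1))\ln n$, while $H(\Delta)$ can be $(1-o(1))\ln n$.

## 5. Lower bounds

Consider an unweighted set cover instance in which every element lies in some set. We regard it as an instance of (1) with one scenario, no upper bounds, and $r_{e,\omega}=\pi_e=c(S)=1$. Any penalty paid by an integral solution can be replaced by a set at no extra cost. Hence the optimal value of (1) is the minimum size of a cover. The optimal value of (2) is at most the size of any fractional cover.

Trevisan [10] proved that there is a constant $C$ such that, for large $k$, set cover with sets of size at most $k$ cannot be approximated within $\ln k-C\ln\ln k$ in polynomial time unless P = NP. Such sets have at most $k$ blocks. Under this assumption, Theorem 1 is therefore optimal up to an additive $O(\ln\ln k)$. Relative to the LP, we can say more.

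**Theorem 3.** *Let $\gamma(k)$ be the supremum of the ratio between the optimal values of (1) and (2), over instances with positive LP value in which every set has at most $k$ blocks. Then $\gamma(2)=2>H(2)$. For all sufficiently large $k$,*
$$\gamma(k)\ge\ln k-\ln\ln\ln k-4.$$

*Proof.* The sets $U\setminus\{e\}$ for $e\in U$ have at most two blocks. A cover needs two of them, and there is a fractional cover of size $n/(n-1)$. Thus $\gamma(2)\ge2$, and Theorem 1 gives equality.

Let $k$ be large, and put
$$L=\lceil\ln k\rceil,\qquad h=L^2,\qquad m=L^4,\qquad a=\lfloor\ln k-\ln\ln\ln k\rfloor-3,\qquad t=aL^2.$$
We construct $m$ sets from $k$ independent, uniformly random permutations of their indices. For each permutation and each window of $h$ consecutive positions in it, create one element, which belongs to the $h$ sets in the window. Order the elements by permutation, and from left to right within a permutation. Each permutation contributes one interval to each set, so every set has at most $k$ blocks. The vector $x_S=1/h$ is a fractional cover of size $L^2$. It suffices to show that, with positive probability, no $t$ sets form a cover, because then $\gamma(k)\ge t/L^2=a$.

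Fix a family $T$ of $t$ sets. In one permutation, $T$ splits the other $m-t$ positions into $t+1$ possibly empty runs. The vector of run lengths is uniformly distributed over its $\binom mt$ possible values. A given run therefore has length at least $h$ with probability
$$\theta=\binom{m-h}t\Big/\binom mt=\prod_{i=0}^{t-1}\Big(1-\frac h{m-i}\Big).$$
Two given runs both have length at least $h$ with probability $\prod_{i=0}^{t-1}(1-\frac{2h}{m-i})\le\theta^2$.

We have $\theta\le\exp(-th/m)=\exp(-a)$, so $t\theta\le1$ for large $k$. In the other direction, use $1-v\ge\exp(-v/(1-v))$ for $0\le v<1$, together with $a+1\le L$, to get
$$-\ln\theta\le\frac{th}{m-t-h}=\frac a{1-(a+1)/L^2}\le\frac a{1-1/L}\le a+1.$$
Hence $k\theta\ge\exp(2)\ln\ln k>7\ln\ln k$.

A run of length at least $h$ gives an element that $T$ does not cover. By the Bonferroni inequality, one permutation has such a run with probability at least
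$$(t+1)\theta-\binom{t+1}2\theta^2\ge\frac{t\theta}2.$$
So $T$ is a cover with probability at most $\exp(-kt\theta/2)\le\exp(-3.5\,t\ln\ln k)$. The number of families $T$ is at most $(3m/t)^t\le\exp(2t\ln L)$. For large $k$, the product of these two bounds is less than $1$. □

## 6. Conclusion

We have shown that, unless P = NP, the best polynomial-time ratio for Stochastic SMC with at most $k$ blocks per set is $(1+o(1))\ln k$ as $k\to\infty$. To first order, an uninterrupted stretch of work is thus no harder to schedule than a single period.

Two questions remain open. The first is the second-order term: the integrality gap lies between $\ln k-\ln\ln\ln k-O(1)$ and $\ln k+\ln\ln k+O(1)$. The second concerns $2\le k\le5$, where our guarantee is only $k$. By Theorem 3, a ratio below $2$ for shifts with one break would require a stronger lower bound on the optimum than the LP (2).
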